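\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Universal Consistency, Network Regularization, and\\ Adversarial Majorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a network on $m$ vertices, of which only $n$ are honest and the rest are wired in by an adversary who has seen the honest graph, we seek the connection probabilities among the honest vertices. We prove that there is an estimator consistent for every graphon and against every adversary if and only if $m=o(n^2/\log n)$. The estimator returns a single matrix, has no tuning parameter, and is not told $n$. A spectral version runs in polynomial time and is universally consistent when $m=o(n^{3/2}/\sqrt{\log n})$. We also determine, up to constants, the minimax rates for stochastic blockmodels and H\"older graphons. They are governed by the effective size $n^2/m$. As an application, regularization and one random seed give a vertex nomination rule that stays consistent against all such adversaries, at list lengths proportional to $m$, for every graphon whose sections have atomless distributions.
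\end{abstract}

\section{Introduction and Background}\label{sec:intro}

Given two networks and a vertex of interest in the first, a vertex nomination (VN) scheme orders the vertices of the second so that the counterpart of that vertex comes early \cite{LLP}. Spectral schemes first estimate the probabilities behind the observed edges, and then compare vertices through these estimates. Agterberg, Park, Larson, White, Priebe and Lyzinski \cite{source} showed that adversarially added vertices can ruin such a scheme, and found in experiments that regularizing the network can repair it. They left open whether regularization provably restores consistency, and whether there is a phase transition in the number of vertices the adversary controls.

We settle both questions for the estimation step, and then carry the positive answer over to nomination. Nothing is assumed of the adversary, and the honest graph may be sampled from any graphon. With $n$ honest vertices among $m$ in all, we
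\begin{enumerate}
\item prove that universally consistent estimation is possible exactly when $m=o(n^2/\log n)$ (Theorem \ref{thm:universal});
\item find the minimax rates for blockmodels and H\"older graphons for all $m\ge(1+\varepsilon)n$ (Theorem \ref{thm:rates});
\item give two tuning-free regularizers, one running in polynomial time, with an oracle inequality valid for every matrix of probabilities (Theorem \ref{thm:oracle});
\item deduce that a regularized VN rule stays consistent when almost all vertices are adversarial (Theorem \ref{thm:vn}).
\end{enumerate}
The polynomial-time regularizer does not reach the threshold of item 1; we reach it in quasi-polynomial time. We begin with an example in Section \ref{sec:motive} and discuss earlier work in Section \ref{sec:BG}.

\subsection{Motivating example}\label{sec:motive}

In the Bing experiment of \cite{source}, the contaminated graph has $45816$ vertices, and only $13535$ of them have a counterpart in the other graph. About $70\%$ of the network is therefore contamination, which is past the usual breakdown point of one half. Indeed, suppose that we see two Erd\H{o}s--R\'enyi graphs of equal size side by side, with densities $1/4$ and $1/2$. Either could be the honest one. No method can tell which vertices to trim, or what the honest density is.

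For inference about vertices, however, this ambiguity is harmless. We can report $1/4$ for pairs in the first graph and $1/2$ for pairs in the second, and be right about the honest pairs in both cases. The question is whether one matrix can always serve every possible honest set, when the adversary makes exponentially many overlapping sets look honest.

Standard spectral estimates fail at this. Suppose that the adversary enlarges each honest vertex to a class of $r$ twins, so that $m=rn$. The adjacency matrix has rank at most $n$. Discarding its singular values below $C\sqrt m$, as in \cite{Chatterjee}, removes a matrix of squared Frobenius norm at most $C^2nm$ that is constant on pairs of classes. On the honest vertices, the output is thus within mean square $C^2/r$ of the raw adjacency matrix. For large $r$, almost all of the noise is kept.

\subsection{Background}\label{sec:BG}

Without contamination, singular value thresholding is consistent for every graphon \cite{Chatterjee}. The minimax mean squared error is of order $K^2/n^2+(\log K)/n$ for $K$ blocks, and $n^{-2\beta/(1+\beta)}$ for H\"older exponent $\beta<1$ \cite{GLZ}.

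Most work on contaminated vertices assumes that they are a minority. This includes community detection with outliers \cite{CaiLi,LM,HHMRS}, robust estimation of block graphons \cite{CDDHLS}, and estimation of the edge density \cite{AJKSZ,CDHT}, whose breakdown point is exactly $1/2$. Gaucher, Klopp and Robin \cite{GKR} estimate low-rank probabilities among the inliers when the outliers have independent edges, with an error bound that grows linearly in the number of outliers. For VN, Peyman, Tang and Lyzinski \cite{PTL} develop trimming methods for block-structured and diffuse noise.

Adversarial majorities are usually handled by returning a list of answers or by using trusted data, following Charikar, Steinhardt and Valiant \cite{CSV}. The closest antecedent of our threshold is Steinhardt's study \cite{Steinhardt} of the semi-random planted clique. He locates the critical clique size between $\sqrt m$ and $\sqrt{m\log m}$, and notes that \cite{CSV} gives an efficient algorithm from size $(m^2\log m)^{1/3}$. In that model the planted structure is known and the edges leaving it are random. In ours the structure is arbitrary and the edges leaving it are adversarial. To our knowledge, no earlier result gives a consistent graphon estimate on the honest vertices against an arbitrary adversarial majority.

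Several of our tools are borrowed. The regularizers are energy-decrement procedures of the kind used for weak regularity \cite{FK,TTV}. Their stopping condition is a low-degree form of multicalibration \cite{HKRR,GKSZ}, whose connection with squared error is known. What we add is a way to prevent overfitting on an unknown small set when no fresh data are available: we bound the number of updates at each vertex, and count only what the output looks like on that set. The rate-optimal estimator combines tests in the style of Yatracos \cite{Yatracos} with a new argument for reconciling overlapping candidates. The lower bounds use a grid of rows and columns, as in \cite{Steinhardt}, with a coupling that makes every row and column an exact sample from the model.

\medskip
\noindent{\bf Notation:} Table \ref{tab} lists the recurring symbols. The letters $c,C$ denote positive constants that may change from line to line.

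\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Notation & Description\\ \hline
$V$, $H$ & All $m$ vertices; the $n$ honest vertices\\
$A$, $P$, $M$ & Adjacency matrix; honest probabilities; estimate\\
$t=n^2/m$ & Effective size\\
$\mathcal B_K$, $\mathcal H_\beta$ & $K$-block matrices; $\beta$-H\"older matrices\\
$e\subset T$ & An unordered pair of distinct vertices of $T$\\
$\clip(x)$ & The point of $[0,1]$ nearest to $x$\\ \hline
\end{tabular}
\caption{Recurring notation}\label{tab}
\end{table}

\section{Contaminated Networks and Consistency}\label{sec:model}

We work with the vertex adversary of \cite{source}, and we let it see everything.

\begin{definition}[Contaminated Network]
Let $2\le n\le m$, $H=[n]$ and $V=[m]$, and let $P\in[0,1]^{H\times H}$ be symmetric. The honest edges $A_e\sim\text{Bernoulli}(P_e)$, $e\subset H$, are independent. An \emph{adversary} is any randomized rule that, knowing $P$ and the honest edges, fills in the rest of the adjacency matrix $A$ of a simple graph on $V$. The labels are then obfuscated by a uniformly random permutation.
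\end{definition}

An \emph{estimator} maps the obfuscated matrix to an $m\times m$ matrix with entries in $[0,1]$. Undoing the permutation gives a matrix $M$, whose error is
\[
\err(M,P)=\frac1{n(n-1)}\sum_{u,v\in H,\ u\ne v}(M_{uv}-P_{uv})^2 .
\]
In upper bounds we condition on the permutation, so that $H$ is a fixed unknown set. In lower bounds the obfuscation lets us place the honest vertices anywhere in $V$.

\subsection{Universal Consistency}

A \emph{graphon} is a symmetric measurable function $f:[0,1]^2\to[0,1]$. To sample from it, draw $X_1,\dots,X_n$ independently and uniformly from $[0,1]$, and set $P_{uv}=f(X_u,X_v)$. The adversary may also see the $X_u$.

\begin{definition}[Universal Consistency]
Fix a sequence $m_n\ge n$. A sequence of estimators is \emph{consistent for $f$} if $\sup\E\err(M,P)\to0$, where $P$ is sampled from $f$ and the supremum is over all adversaries with $m=m_n$. It is \emph{universally consistent} if it is consistent for every graphon.
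\end{definition}

\begin{theorem}\label{thm:universal}
Universally consistent estimators exist if and only if $m_n=o(n^2/\log n)$. More precisely:
\begin{itemize}
\item[i.] Algorithm \ref{alg:rect} is universally consistent whenever $m_n=o(n^2/\log n)$.
\item[ii.] Algorithm \ref{alg:spec} runs in polynomial time and is universally consistent whenever $m_n=o(n^{3/2}/\sqrt{\log n})$.
\item[iii.] If $m_n\neq o(n^2/\log n)$, there are a constant graphon and a three-block graphon such that no sequence of estimators is consistent for both.
\end{itemize}
\end{theorem}

Thus the class of all graphons tolerates exactly as many adversarial vertices as the class of three-block models. Parts i and ii are derived in Section \ref{sec:reg}, and part iii is proved in Appendix \ref{app:lower}.

\subsection{Rates of Convergence}

Let $\mathcal B_K$ consist of the matrices $P_{uv}=B_{z(u)z(v)}$, where $B\in[0,1]^{K\times K}$ is symmetric and $z$ is any labeling. For $\beta\in(0,1]$, let $\mathcal H_\beta$ consist of the matrices $P_{uv}=f(x_u,x_v)$, where the $x_u\in[0,1]$ are arbitrary and $f$ is a graphon with $|f(x,y)-f(x',y)|\le|x-x'|^\beta$. For a class $\mathcal P$, put
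\[
R_{n,m}(\mathcal P)=\inf_{\text{estimators}}\ \sup_{P\in\mathcal P}\ \sup_{\text{adversaries}}\E\err(M,P).
\]

\begin{theorem}\label{thm:rates}
Let $\varepsilon\in(0,1]$, $n\ge2/\varepsilon$, $m\ge(1+\varepsilon)n$ and $K\ge3$. With $t=n^2/m$,
\begin{align*}
R_{n,m}(\mathcal B_K)&\asymp\min\Big\{1,\ \frac Kt+\sqrt{\frac{\log(Km/n)}{t}}\Big\},\\
R_{n,m}(\mathcal H_\beta)&\asymp\min\Big\{1,\ t^{-2\beta/(1+\beta)}+\sqrt{\frac{\log(3m/n)}{t}}\Big\}.
\end{align*}
The implied constants depend only on $\varepsilon$ and $\beta$.
\end{theorem}

\noindent The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

\begin{remark}
The number $t$ is the expected overlap of two random $n$-subsets of $V$. Suppose that the adversary holds a fixed fraction of the vertices, whether $1\%$ or $99\%$, so that $t\asymp n$. The blockmodel rate is then the square root of the uncontaminated rate. H\"older graphons with $\beta\le1/3$ lose only a constant factor, while for $\beta>1/3$ the rate stalls at $n^{-1/2}$.
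\end{remark}

\section{Adversaries and Regularization}

\subsection{A Least Favorable Contamination Model}\label{sec:grid}

All of our lower bounds come from one random graph that can be read as a contaminated network in many conflicting ways.

Fix $\delta\in(0,1/8]$, and let $p_0=1/4$ and $p_1=1/4+2\delta$. Fix positive integers $q,\ell,h$ and $q',\ell',h'$ with $hh'\le1/(64\delta^2)$. Let $\pi_i$ be the law of $hh'$ independent Bernoulli$(p_i)$ variables. Then
\[
\mathrm{KL}(\pi_1\|\pi_0)\le hh'\frac{(2\delta)^2}{p_0(1-p_0)}\le\frac13,
\]
so their total variation distance is at most $1/2$ by Pinsker's inequality. Taking $\mu$ proportional to $\min(\pi_0,\pi_1)$, we obtain probability measures $\mu,\nu_0,\nu_1$ with
\begin{equation}\label{eq:mix}
\pi_i=\tfrac12\mu+\tfrac12\nu_i,\qquad i=0,1.
\end{equation}

Split $V$ into $U=[q]^2\times[\ell]\times[h]$, $U'=[q']^2\times[\ell']\times[h']$, and a reserve $Z$ of at least $n$ vertices. Call the first three coordinates of a vertex of $U$ or $U'$ its \emph{row}, \emph{column} and \emph{layer}. Fixing these coordinates to be $(a,c,j)$ in $U$ and $(a',c',j')$ in $U'$ determines a \emph{cell} of $hh'$ pairs.

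Toss independent fair $\{0,1\}$ coins $\xi(a,a',j,j')$ and $\zeta(c,c',j,j')$, so that each cell has one coin of each kind. Given the coins, fill the cells independently. Use $\mu$ if the two coins of the cell differ, and $\nu_i$ if both equal $i$. Every pair that does not join $U$ to $U'$ is an independent Bernoulli$(p_0)$ edge.

\begin{lemma}\label{lem:grid}
Condition on $\xi$. The graph induced on row $a$ of $U$, row $a'$ of $U'$, and $Z$ has independent edges. Their probability is $p_{\xi(a,a',j,j')}$ between layer $j$ of $U$ and layer $j'$ of $U'$, and $p_0$ elsewhere. The same holds for columns, with $\zeta$ in place of $\xi$.
\end{lemma}

\begin{proof}
The cells between the two rows are indexed by $(c,c',j,j')$, so each has its own $\zeta$-coin. Averaging over these coins leaves the cells independent, and \eqref{eq:mix} gives their laws. The column case is symmetric.
\end{proof}

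We may therefore declare any $n$ vertices of this subgraph to be honest, choosing them as a function of $\xi$ and of independent randomness. The conditional law of the remaining edges is then an adversary. We call such a choice a \emph{row reading}, and define \emph{column readings} likewise. The estimator sees the same graph under every reading. If a pair is honest in a row reading and in a column reading, and its two coins differ, then its two squared errors add up to
\begin{equation}\label{eq:conflict}
(M_{uv}-p_0)^2+(M_{uv}-p_1)^2\ge2\delta^2 .
\end{equation}

\subsection{Regularizing without Trimming}\label{sec:reg}

Our regularizers delete no vertices. They start from a constant matrix and correct it wherever the residual shows strong enough structure. Let $\mathcal F$ consist of the four functions $x\mapsto\pm1$ and $x\mapsto\pm x$. For the current matrix $M$ and $\phi\in\mathcal F$, define the residual
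\[
R^\phi_{uv}=(A_{uv}-M_{uv})\,\phi(M_{uv}),\qquad u,v\in V.
\]
The matrix $M$ need not stay symmetric. When several updates are available, any fixed rule may choose among them.

\begin{algorithm}[h]
\caption{Regularization by rectangles}\label{alg:rect}
\begin{algorithmic}
\STATE \textbf{Input}: An $m\times m$ adjacency matrix $A$.
\STATE \textbf{1.} Set $\lambda=\sqrt{m\log m}$ and $M_{uv}=1/2$ for all $u,v$.
\STATE \textbf{2.} Find $\phi\in\mathcal F$, $N\in[m]$, and nonempty $S,T\subset V$ of size at most $N$, such that every row sum and every column sum of the $S\times T$ submatrix of $R^\phi$ is at least $\sqrt{\lambda N}$. If there are none, \textbf{output} $M$.
\STATE \textbf{3.} On $S\times T$, replace $M_{uv}$ by $\clip\big(M_{uv}+\sqrt{\lambda/N}\,\phi(M_{uv})\big)$. Return to step 2.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Regularization by singular vectors}\label{alg:spec}
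\begin{algorithmic}
\STATE \textbf{Input}: An $m\times m$ adjacency matrix $A$.
\STATE \textbf{1.} Set $\lambda=\lceil(m^2\log m)^{1/3}\rceil$ and $M_{uv}=1/2$ for all $u,v$.
\STATE \textbf{2.} If $\|R^\phi\|_{\rm op}\le\lambda$ for all $\phi\in\mathcal F$, \textbf{output} $M$. Otherwise find $\phi$ and vectors $x,y$ of Euclidean norm at most $1$, with coordinates in $(8m^2)^{-1}\mathbb Z$, such that $x^TR^\phi y\ge\lambda/2$.
\STATE \textbf{3.} Replace each $M_{uv}$ by $\clip\big(M_{uv}+\frac\lambda2x_uy_v\,\phi(M_{uv})\big)$. Return to step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
Both algorithms terminate, and Algorithm \ref{alg:spec} runs in time polynomial in $m$. Let $M$ be the output of either one, with its value of $\lambda$. There is an absolute constant $C$ such that, for all $2\le n\le m$, every $P$ and every adversary,
\[
\E\err(M,P)\le\inf_{K\ge1}\ \inf_{Q\in\mathcal B_K}\Big\{\err(Q,P)+CK\sqrt{\lambda/n}\Big\}.
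\]
\end{theorem}

\noindent The proof is in Appendix \ref{app:oracle}. The description of $M$ may take far more than $n^2$ bits, enough to store the whole honest graph. But each vertex contributes only $O(\lambda)$ bits, and $M_{uv}$ is determined by the contributions of $u$ and $v$. So when $\lambda\ll n$, the output cannot fit the noise on $H$, whatever the adversary does.

To deduce parts i and ii of Theorem \ref{thm:universal}, note that their hypotheses give $\lambda=o(n)$. For a step graphon $g$, apply Theorem \ref{thm:oracle} conditionally on the $X_u$, with $Q_{uv}=g(X_u,X_v)$. This gives $\limsup_n\sup\E\err(M,P)\le\|f-g\|_2^2$, and the right side can be made arbitrarily small.

\begin{remark}[Running time of Algorithm \ref{alg:rect}]
The full threshold can be reached with $m^{O(\log^2m)}$ arithmetic operations. Fix $\phi$ and $N$, let $\eta=(\log m)^{-1/2}$, and let $S\times T$ maximize the sum of $R^\phi$ among rectangles with sides at most $N$. By Hoeffding's inequality, some multiset of $O(\eta^{-2}\log m)$ columns estimates all $m$ row averages over $T$ to within $\eta/2$. Try every such multiset, take the set of at most $N$ rows with the largest estimated sum, and then take the best set of at most $N$ columns. This comes within $\eta N^2$ of the maximum. If the sum found exceeds $2N\sqrt{\lambda N}$, the pruning in Appendix \ref{app:oracle} yields a rectangle for step 2. Stopping when this fails for all $\phi$ and $N$ adds only $O(K\eta)$ to the bound of Theorem \ref{thm:oracle}.
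\end{remark}

\section{Vertex Nomination after Regularization}\label{sec:vn}

Let $G_1$ and $G_2$ be sampled from a graphon $f$ with the same latent positions $X_1,\dots,X_n$. Given the positions, each graph has independent edges, and the dependence between the two graphs is arbitrary. An adversary who sees all of this extends $G_2$ to $m$ vertices. A vertex of interest $v^*$ and a fixed number $s\ge1$ of seeds $u_1,\dots,u_s$ are then drawn uniformly without replacement from $H$. Only the seeds are identified in the obfuscated second graph.

\begin{definition}[Regularized VN Rule]
Regularize $G_1$ and the contaminated $G_2$, obtaining $M^{(1)}$ and $M^{(2)}$. Put $y=(M^{(1)}_{v^*u_i})_{i\le s}$ and $z(u)=(M^{(2)}_{uu_i})_{i\le s}$. The rule $\Phi$ ranks the vertices $u\in V$ by increasing $\|z(u)-y\|_\infty$.
\end{definition}

As in \cite{source}, the level-$k$ error $L_k(\Phi)$ is the probability that the counterpart of $v^*$ has rank greater than $k$. Let $\nu$ be the law of $(f(X,X_{u_i}))_{i\le s}$ given the seed positions, where $X$ is uniform and independent of them. Let $a_s(f)=\E\sup_z\nu(\{z\})$ be the expected mass of its largest atom.

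\begin{theorem}\label{thm:vn}
Use Algorithm \ref{alg:rect} with $m=o(n^2/\log n)$, or Algorithm \ref{alg:spec} with $m=o(n^{3/2}/\sqrt{\log n})$. For every graphon $f$ and every $\kappa\in(0,1)$,
\[
\limsup_{n\to\infty}\ \sup_{\text{adversaries}}L_{\lceil\kappa m\rceil}(\Phi)\le a_s(f)/\kappa .
\]
In particular, if $f(X,x)$ has an atomless law for almost every $x$, then with one seed the error tends to zero for every $\kappa$.
\end{theorem}

\noindent The proof is in Appendix \ref{app:vn}. The last condition holds, for instance, for every random dot product graph whose latent distribution has a density. A random ranking has error about $1-\kappa$. A rule whose error vanishes is consistent in the sense of \cite{source}, so no adversary of the stated size can move these models out of the consistency class of $\Phi$.

\begin{remark}[Hidden vertices of interest]
The theorem uses that the adversary does not know $v^*$ or the seeds. Our guarantees are averages over honest pairs, and they do not protect a pair that is named in advance.
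\end{remark}

\section{Discussion}

The breakdown point of one half applies to global parameters of a network. Connection probabilities between honest vertices are much more resilient: a single estimate recovers them, for every graphon, until the honest set shrinks to order $\sqrt{m\log m}$. This confirms the suggestion of \cite{source} that regularization can restore consistency, though for different regularizers than the degree trimming proposed there.

Several questions remain. We do not know whether polynomial time suffices for $m$ between $n^{3/2}$ and $n^2$. The analogous gap for semi-random cliques was essentially closed in \cite{BKS}, but by using the randomness of the edges that leave the clique. The estimator behind Theorem \ref{thm:rates} is inefficient and must be told $n$ and the class, while the tuning-free bound of Theorem \ref{thm:oracle} is not rate-optimal. We have proved a converse for estimation, but not for the nomination problem of Section \ref{sec:vn}. Finally, we have treated only dense graphs, and we have not tested the regularizers on data.

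\appendix

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

The error bound is trivial if $\lambda>n$. For $\lambda\le n$, we show that both outputs have the following two properties.
\begin{itemize}
\item[(a)] For all $\phi\in\mathcal F$ and $S,T\subset H$, we have $\sum_{S\times T}R^\phi_{uv}\le2n\sqrt{\lambda n}$.
\item[(b)] The restriction of $M$ to $H\times H$ lies in a family of at most $\exp(Cn\lambda)$ matrices that does not depend on $A$.
\end{itemize}

\paragraph{Algorithm \ref{alg:rect}.}
Give row $u$ the energy $\sum_{v\in V}(A_{uv}-M_{uv})^2$, which is initially $m/4$. An update does not change it if $u\notin S$. If $u\in S$, then before clipping it changes by at most
\[
-2\sqrt{\lambda/N}\sqrt{\lambda N}+(\lambda/N)|T|\le-\lambda ,
\]
and clipping cannot increase it, since $A_{uv}\in[0,1]$. So each vertex lies in $S$ at most $m/(4\lambda)$ times. The same argument for columns shows that it lies in $T$ at most $m/(4\lambda)$ times. In particular, the algorithm terminates.

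At termination, step 2 fails for $N=n$. Hence every nonempty sub-rectangle of $H\times H$ has a row or column whose sum is below $\sqrt{\lambda n}$. Prune such rows and columns from $S\times T$ one at a time until no entry is left. This takes at most $2n$ deletions, which proves (a).

Updates act on each entry separately. So $M|_{H\times H}$ is determined by the ordered list of updates for which both $S$ and $T$ meet $H$, if for each we record $(\phi,N)$, $S\cap H$ and $T\cap H$. Write this list as a word over the alphabet $(\mathcal F\times[m])\cup(H\times\{\text{row},\text{column}\})$, which has at most $6m$ letters. The word has at most $nm/(4\lambda)$ letters of each of the three kinds. The logarithm of the number of possible words is therefore at most
\[
\frac{3nm}{4\lambda}\log(6m+1)\le Cn\lambda ,
\]
which proves (b).

\paragraph{Algorithm \ref{alg:spec}.}
Suppose $\|R^\phi\|_{\rm op}>\lambda$. In polynomial time we can find vectors of norm at most $1$ with $x^TR^\phi y\ge3\lambda/4$. Round their coordinates toward zero. Since $\|R^\phi\|_{\rm op}\le m$, this loses at most $2m\sqrt m/(8m^2)\le\lambda/4$, so step 2 can be carried out. The update changes $\|A-M\|_F^2$ by at most
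\[
-\lambda\,x^TR^\phi y+\lambda^2/4\le-\lambda^2/4 .
\]
There are thus at most $m^2/\lambda^2$ updates. Each adds $O(\log m)$ bits to the entries of $M$, so the running time is polynomial.

At termination, $\sum_{S\times T}R^\phi_{uv}\le\lambda n\le n\sqrt{\lambda n}$, which gives (a). The effect of an update on $H\times H$ is determined by $\phi$, $x|_H$ and $y|_H$. Padding with zero updates, we see that the logarithm of the number of possible restrictions is at most
\[
\frac{m^2}{\lambda^2}\big(\log4+2n\log(16m^2+1)\big)\le Cn\lambda ,
\]
which gives (b).

\paragraph{The error bound.}
Fix $Q\in\mathcal B_K$. Take norms and inner products over $H\times H$, and reset the diagonal of $P$ to zero, so that $\E A=P$ there. Then
\begin{align*}
\tfrac12\big(\|M-P\|^2-\|Q-P\|^2\big)&\le\ip{M-P}{M-Q}\\
&=\ip{A-P}{M}-\ip{A-P}{Q}+\ip{M-A}{M}+\ip{A-M}{Q}.
\end{align*}
For a fixed matrix $M'$ with entries in $[0,1]$, the variable $\ip{A-P}{M'}$ is centered and sub-Gaussian with variance proxy $n^2/2$. By (b) and the bound for a maximum of sub-Gaussian variables, the first term has mean at most $Cn\sqrt{\lambda n}$. The second term has mean zero. The third is at most $2n\sqrt{\lambda n}$, by (a) with $S=T=H$ and $\phi(x)=-x$.

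For the fourth term, let $S$ be one of the blocks of $Q$. On $S\times H$, the entry $Q_{uv}\in[0,1]$ depends only on $v$. So this part of $Q$ is an average of indicators of rectangles $S\times T$. By (a) with $\phi=1$, the fourth term is at most $2Kn\sqrt{\lambda n}$.

The diagonal contributes at most $n$ to $\|Q-P\|^2$. Dividing by $n(n-1)$ completes the proof. \qed

\section{Proof of the Upper Bounds in Theorem \ref{thm:rates}}\label{app:upper}

We may assume $t\ge1$. Fix $J\ge1$, and put $\kappa_j=2^{-j}$ for $j\in[J]$. For each $T\subset V$, suppose we have a family $\mathcal Q_{j,T}$ of arrays that approximates, to within $\kappa_j/4$ in every entry, the restriction to $T$ of every matrix in the class. Suppose also that $\log|\mathcal Q_{j,T}|\le\psi_j(|T|)$, where $\psi_j$ is affine with nonnegative coefficients. These families are constructed at the end of the proof. Define
\[
\Psi_j(\tau)=4\psi_j(\tau)+6\tau\log(\mathrm en/\tau)+2j ,
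\]
which is concave and nondecreasing on $[0,n]$.

\paragraph{Plausible candidates.}
A \emph{candidate} is a pair $(I,P^I)$, where $I\subset V$ has $n$ elements and $P^I$ is a matrix of the class indexed by $I$. For $Q,Q'\in\mathcal Q_{j,T}$, define the vector
\[
\Delta_e=\operatorname{sign}(Q_e-Q'_e)\,\big(|Q_e-Q'_e|-\kappa_j/2\big)_+,\qquad e\subset T .
\]
Call the candidate \emph{plausible} if $|\ip{A-P^I}{\Delta}|\le\frac12\|\Delta\|\sqrt{\Psi_j(|T|)}$ for all $j\le J$, all $T\subset I$ and all such $\Delta$. For the true candidate $(H,P)$, Hoeffding's inequality bounds the failure probability of one test by $2\exp(-\Psi_j(|T|)/2)$. So the truth is implausible with probability at most
\[
\sum_{j\ge1}\sum_{\tau=2}^n2\binom n\tau\Big(\frac{\mathrm en}\tau\Big)^{-3\tau}\mathrm e^{-j}\le2n\Big(\frac{\mathrm en}2\Big)^{-4}\le n^{-3}.
\]

Let $(I,P^I)$ and $(I',P^{I'})$ be two plausible candidates, possibly with $I=I'$, and let $T\subset I\cap I'$. Write $D=P^I-P^{I'}$, and form $\Delta$ from approximants of the two matrices on $T$. Then $\Delta_e$ is zero or has the sign of $D_e$, and $(|D_e|-\kappa_j)_+\le|\Delta_e|\le|D_e|$. Hence $\|\Delta\|^2\le\ip D\Delta\le\|\Delta\|\sqrt{\Psi_j(|T|)}$, and so
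\begin{equation}\label{eq:pair}
\sum_{e\subset T}(|D_e|-\kappa_j)_+^2\le\Psi_j(|T|).
\end{equation}
The next lemma turns this pairwise agreement into a single estimate.

\begin{lemma}\label{lem:center}
There is a symmetric $M$ with entries in $[0,1]$ such that every plausible candidate satisfies
\[
\sum_{e\subset I}(M_e-P^I_e)^2\le4\kappa_J^2\binom n2+8m\sum_{j\le J}\kappa_j\sqrt{2\Psi_j(t)} .
\]
\end{lemma}

\begin{proof}
By compactness it suffices to treat finitely many candidates. The left side is convex in $M$. By the minimax theorem, it then suffices to find, for each distribution on these candidates, an $M$ that satisfies the bound on average.

Draw $(I,P^I)$ and $(I',P^{I'})$ independently from the distribution. Put $w_u=\p(u\in I)$, $W_e=\p(e\subset I)$ and $M_e=\E[P^I_e\mid e\subset I]$, ignoring pairs with $W_e=0$. Let $D_e=P^I_e-P^{I'}_e$ if $e\subset I\cap I'$, and $D_e=0$ otherwise. The average loss is
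\[
\sum_eW_e\operatorname{Var}(P^I_e\mid e\subset I)\le\sum_e\frac{\E D_e^2}{W_e}.
\]
For $x\in[0,1]$ we have $x^2\le4\kappa_J^2+8\sum_{j\le J}\kappa_j(x-\kappa_j)_+$; when $x>2\kappa_J$, use the index $j$ with $2\kappa_j<x\le4\kappa_j$. Also $\p(e\subset I\cap I')=W_e^2$ and $\sum_eW_e=\binom n2$. So it remains to fix $j$, put $Y_e=(|D_e|-\kappa_j)_+$, and show that
\begin{equation}\label{eq:goal}
\sum_e\frac{\E Y_e}{W_e}\le m\sqrt{2\Psi_j(t)} .
\end{equation}

Let $\omega_u=1/(w_u+n/m)\le m/n$, and let $\omega_e=\min(\omega_u,\omega_v)$ for $e=\{u,v\}$. Since $Y_e$ vanishes outside an event of probability $W_e^2$, two applications of Cauchy--Schwarz give
\[
\sum_e\frac{\E Y_e}{W_e}\le\sum_e\sqrt{\E Y_e^2}\le\Big(\sum_e\frac1{\omega_e}\Big)^{1/2}\Big(\E\sum_e\omega_eY_e^2\Big)^{1/2}.
\]
The first sum on the right is at most $m\sum_u(w_u+n/m)=2mn$. For the second, let $T_x=\{u\in I\cap I':\omega_u>x\}$. By \eqref{eq:pair},
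\[
\sum_e\omega_eY_e^2=\int_0^{m/n}\sum_{e\subset T_x}Y_e^2\,dx\le\int_0^{m/n}\Psi_j(|T_x|)\,dx .
\]
Moreover, $\E\int_0^{m/n}|T_x|\,dx=\sum_u\omega_uw_u^2\le\sum_uw_u=n$. Jensen's inequality now gives $\E\sum_e\omega_eY_e^2\le(m/n)\Psi_j(n^2/m)$, and \eqref{eq:goal} follows.
\end{proof}

The estimator outputs such an $M$. Since $\binom n2\ge n^2/4$,
\begin{equation}\label{eq:general}
\E\err(M,P)\le4\kappa_J^2+\frac Ct\sum_{j\le J}\kappa_j\sqrt{\psi_j(t)+t\log(\mathrm em/n)+j}+n^{-3}.
\end{equation}

\paragraph{Blockmodels.}
Record the labels, and round $B$ down to multiples of $\kappa_j/4$. This gives $\psi_j(\tau)=\tau\log K+K^2\log(5/\kappa_j)$. Take $J=\lceil\log_2n\rceil$. Since $\sum_j\kappa_j\sqrt j$ converges, \eqref{eq:general} gives the stated bound.

\paragraph{H\"older graphons.}
Let $N=\lceil(12/\kappa_j)^{1/\beta}\rceil$. Move each $x_u$ to the nearest point of $\{1/N,\dots,1\}$, and round the values of $f$ on this grid down to multiples of $N^{-\beta}$. The total error is at most $3N^{-\beta}\le\kappa_j/4$. Adjacent rounded values differ by at most one step, so there are at most $(N+1)3^{N^2}$ tables of values. We may therefore take $\psi_j(\tau)=C_\beta(j\tau+\kappa_j^{-2/\beta})$, and \eqref{eq:general} is at most
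\[
C_\beta\Big(\kappa_J^2+\frac1t\sum_{j\le J}\kappa_j^{1-1/\beta}+\sqrt{\frac{\log(3m/n)}t}\Big).
\]
Choose $\kappa_J\asymp t^{-\beta/(1+\beta)}$. For $\beta<1$, the middle term is of order $t^{-2\beta/(1+\beta)}$. For $\beta=1$, it is $J/t\le Ct^{-1/2}$. \qed

\section{Proof of the Lower Bounds in Theorems \ref{thm:universal} and \ref{thm:rates}}\label{app:lower}

We use the graph of Section \ref{sec:grid}. Let $b=m-n\ge\varepsilon m/2$ and $n_0=\lfloor\min(n,b)/2\rfloor\ge\varepsilon n/4$. Given real \emph{targets} $\ell_0,h_0\ge1$, set
\[
\ell=\lfloor\min(\ell_0,n_0)\rfloor,\qquad h=\lfloor\min(h_0,n_0/\ell)\rfloor,\qquad q=\Big\lfloor\min\Big(\sqrt{\tfrac b{2\ell h}},\tfrac{n_0}{\ell h}\Big)\Big\rfloor .
\]
These integers are positive, and $\ell h\ge\frac14\min(\ell_0h_0,n_0)$. It follows that
\begin{equation}\label{eq:sizes}
q^2\ell h\le b/2,\qquad c_\varepsilon\min\big(n,\sqrt{m\ell_0h_0}\big)\le q\ell h\le n_0 .
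\end{equation}
In every case below, $|U|$ and $|U'|$ are at most $b/2$, so $|Z|\ge n$. Each reading uses at most $n_0$ vertices from each of $U$ and $U'$. We call these its two \emph{sides}, and complete the honest set with vertices of $Z$. The \emph{cost} of a reading is the expected sum of squared errors over the product of its sides. When its matrix is in the class, the cost is at most $n^2$ times the maximal risk of the estimator.

If $q\ell h$ and $q'\ell'h'$ are both at most $n_0$, we can take the $qq'$ pairs of full rows and the $qq'$ pairs of full columns as readings. Each pair in $U\times U'$ lies in one reading of each kind, and its coins differ with probability $1/2$. By \eqref{eq:conflict}, the average cost is at least
\begin{equation}\label{eq:cost}
\frac{\delta^2|U||U'|}{2qq'}=\frac{\delta^2}2(q\ell h)(q'\ell'h').
\end{equation}

\paragraph{Case 1: the table of block probabilities.}
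Use the targets $\ell_0=(K-1)/2$ and $h_0=1/(8\delta)$ for both $U$ and $U'$. Each reading has at most $2\ell+1\le K$ blocks. By \eqref{eq:sizes} and \eqref{eq:cost}, the maximal risk is at least
\begin{equation}\label{eq:case1}
c_\varepsilon\,\delta^2\min\big(1,K/(t\delta)\big).
\end{equation}
Taking $\delta=1/8$ gives the term $K/t$.

\paragraph{Case 2: the block labels.}
Let $\delta=1/8$. For $U$, use $\ell_0=\max(1,\log_2(K/2))$ and $h_0=1$. For $U'$, take $q'=h'=1$ and $\ell'=n_0$. In a reading, a vertex of $U'$ is characterized by its $\ell$ coins, and it behaves like a vertex of $Z$ if they are all zero. So there are at most $\ell+2^\ell\le K$ blocks. By \eqref{eq:cost}, the maximal risk is at least $c_\varepsilon\min(1,\sqrt{(\log K)/t})$.

\paragraph{Case 3: the choice of the honest set.}
Suppose $m\ge3n$, and let $\delta=1/8$. For $U$, use $\ell_0=\log_2(b/n)$ and $h_0=1$. For $U'$, take $q'=h'=1$ and $\ell'=2^{\ell-1}n_0\le b/2$, and identify $U'$ with $[\ell']$.

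For a row $a$, the \emph{type} of $v\in U'$ is $(\xi(a,1,j,v))_{j\le\ell}\in\{0,1\}^\ell$. Call $v$ \emph{early} if fewer than $n_0$ of its predecessors have the same type. Given the type of $v$, the expected number of such predecessors is at most $n_0/2$, so $v$ is early with probability at least $1/2$. Define types and early vertices for a column in the same way, using $\zeta$.

For each row $a$ and each $\sigma\in\{0,1\}^\ell$, take the reading whose sides are the vertices of row $a$ in layers with $\sigma_j=1$, and the early vertices of type $\sigma$. Its matrix equals $p_1$ between the sides and $p_0$ elsewhere, so it has three blocks. For each column and each $\sigma$, take instead the layers with $\sigma_j=0$, and the early vertices of type $\sigma$. The matrix of this reading is constantly $p_0$.

A pair in $U\times U'$ lies in a row reading with probability at least $1/4$. Independently, it lies in a column reading with probability at least $1/4$. There are $2^{\ell+1}q$ readings, so by \eqref{eq:conflict} and \eqref{eq:sizes} their average cost is at least
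\begin{equation}\label{eq:case3}
\frac{2\delta^2\,q^2\ell\,\ell'}{16\cdot2^{\ell+1}q}=\frac{\delta^2q\ell n_0}{32}\ge cn^2\min\Big(1,\sqrt{\frac{\log(m/n)}t}\Big).
\end{equation}

\paragraph{Conclusion for Theorem \ref{thm:rates}.}
The three cases give the bound for $\mathcal B_K$. When $m<3n$, Case 2 already covers the logarithmic term.

A $K$-block matrix with entries in $\{p_0,p_1\}$ lies in $\mathcal H_\beta$ if $2\delta\le K^{-\beta}$. To see this, place block $i$ at $i/K$ and interpolate bilinearly, extending by constants on $[0,1/K]$. A step of length $x$ in one variable changes the function by at most $2\delta\min(1,Kx)\le x^\beta$. So Case 2 with $K=3$ and Case 3 apply to $\mathcal H_\beta$, and they give its second term. Its first term follows from \eqref{eq:case1} with $K=\max(3,\lceil t^{1/(1+\beta)}\rceil)$ and $\delta=K^{-\beta}/8$. \qed

\paragraph{Conclusion for Theorem \ref{thm:universal}, part iii.}
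Along a subsequence we have $m\ge cn^2/\log n$, and hence $\log(m/n)\ge\frac12\log n$ for large $n$. The average cost in \eqref{eq:case3} is then at least $4\gamma n^2$, for a constant $\gamma\in(0,1/4]$ that does not depend on the estimator. Let $f_0\equiv1/4$. Let $f_1$ equal $1/2$ on $[0,\gamma)\times[\gamma,2\gamma)$ and on its transpose, and $1/4$ elsewhere. Write $r_i$ for the risk of a given estimator under $f_i$, maximized over adversaries.

A column reading is a contaminated sample from $f_0$, so its cost is at most $n^2r_0$. For a row reading, condition on $\xi$. If one of its sides has fewer than $2\gamma n$ vertices, its conditional cost is at most $\gamma n^2$.

Otherwise, draw $n$ independent uniform positions, and let $N_1$ and $N_2$ count those in $[0,\gamma)$ and in $[\gamma,2\gamma)$. If both counts are at most $2\gamma n$, assign these positions to uniformly random distinct vertices of the first and second side, respectively. Assign the other positions to vertices of $Z$. By Lemma \ref{lem:grid}, this is a contaminated sample from $f_1$; on the complementary event we may use any adversary. Each pair between the sides is selected, independently of the graph, with probability at least
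\[
\frac4{n^2}\,\E\big[N_1N_2\,\mathbf 1\{N_1,N_2\le2\gamma n\}\big]\ge\gamma^2
\]
for large $n$. So the conditional cost is at most $n^2r_1/\gamma^2$.

Altogether, $4\gamma\le r_0+\gamma+r_1/\gamma^2$ along the subsequence. Hence $r_0$ and $r_1$ cannot both tend to zero. \qed

\section{Proof of Theorem \ref{thm:vn}}\label{app:vn}

Let $\theta(v)=(f(X_v,X_{u_i}))_{i\le s}$, and fix $r>0$. Each $(v^*,u_i)$ is a uniform ordered pair of distinct honest vertices, independent of the graphs. An adversary who sees $G_1$ is a special case of a randomized adversary. So by Theorem \ref{thm:universal}, applied to each graph, both $y$ and $z(v^*)$ are within $r$ of $\theta(v^*)$ in the supremum norm with probability $1-o(1)$, uniformly over adversaries. On this event, the rank of $v^*$ is at most
\[
N=\#\{u\in V:\|z(u)-\theta(v^*)\|_\infty\le3r\}.
\]

Condition on everything except $v^*$. The vectors $z(u)$ are then fixed, and $v^*$ is uniform on the honest vertices that are not seeds. Let $\nu_n$ be the empirical law of $\theta(v)$ over these vertices, and let $\square(z,3r)$ be the closed cube of radius $3r$ about $z$. Then
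\[
\E N\le m\,\E\sup_z\nu_n\big(\square(z,3r)\big).
\]
Given the seeds and their positions, $\nu_n$ is the empirical law of $n-s$ independent draws from $\nu$. Cubes form a Glivenko--Cantelli class, so Markov's inequality gives
\[
\limsup_{n\to\infty}\ \sup_{\text{adversaries}}L_{\lceil\kappa m\rceil}(\Phi)\le\frac1\kappa\,\E\sup_z\nu\big(\square(z,3r)\big).
\]
As $r\downarrow0$, the supremum on the right decreases to the largest atom of $\nu$. Dominated convergence finishes the proof. \qed

\end{document}
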